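\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\qedsymbol}{\textit{Q.E.D.}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Completing the Square in Gaussian Transform Regression]
{Completing the Square and the Existence of Optimal Gaussian Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Spady and Stouli that the
population likelihood of Gaussian transform regression has exactly one
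monotone maximizer, however misspecified the model may be. Up to a
constant, the negative log-likelihood is a squared distance plus the
expectation of a nonnegative convex function. Existence then follows from
one application of Fatou's lemma, and uniqueness from strict convexity of
the square. The proof has no preliminary lemmas, derivatives or boundary
analysis, and it needs one fewer moment. The same decomposition gives
strong duality in finite samples.
\end{abstract}

\maketitle

\noindent{\small\textsc{Keywords:} Conditional distributions, Gaussian
transforms, misspecification, monotonicity, pseudo-true value, convex
duality.}

\section{Introduction}

Likelihood methods under misspecification estimate a pseudo-true value,
the maximizer of the expected log-likelihood (\citet{White}). Its existence
and uniqueness therefore come before any theory of estimation. For Gaussian
transform (GT) regression, a flexible model for the distribution of an
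outcome $Y$ given covariates $X$, both are established in Theorem 2 of
\citet{SS}, henceforth SS.\footnote{Numbering follows the revised version
of arXiv:2011.06416 and its Supplement. In the version of November 2020 the
result is Theorem 3, and it carries an additional condition on the joint
density. We do not use that condition.} This is their central result. It
says that the likelihood selects a monotone model whatever the distribution
of the data, and their optimality and estimation results build on it.

Three features of the problem complicate the proof. First, the set of
monotone models is unbounded and is not closed. Second, the log Jacobian in
the likelihood is unbounded in both directions, so that limits cannot be
passed through the expectation without an argument. Third, the population
criterion need not be finite on the parameter space, let alone smooth.

The route taken by SS is to show that level sets are compact. Three lemmas
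address continuity of the criterion, differentiation under the expectation,
and the eigenvalues of the Hessian. A second-order expansion then bounds
the level sets, and a study of sequences approaching the boundary, which
uses Fatou's lemma, shows that they are closed. Related work exploits the
convexity of similar criteria. \citet{HMB} do so for transformation models,
with asymptotic theory for a correctly specified model and a compact
parameter space. \citet{BMZ} prove strict convexity of the same loss for
triangular transport maps, and identify the minimizer over a function space
that contains the true transformation. \citet{RS} treat a correctly
specified Fr\'echet regression on an unrestricted parameter space. In these
three settings the truth supplies the population optimum, so its existence
is not an issue.

Here we rewrite the criterion before taking any limit. We subtract from the
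logarithm its tangent line at one, and we absorb that line into the
Gaussian term by completing the square. What remains to be minimized is a
sum of two nonnegative terms. The first is a squared distance, which keeps
minimizing sequences bounded. The second is the expectation of a
nonnegative continuous function, to which Fatou's lemma applies as it
stands, and it is infinite at every inadmissible model.

This has two consequences. First, we obtain the whole of Theorem 2 of SS in
a few lines, under a weaker moment condition. Compared to the original
proof, the three lemmas, the expansion and the boundary analysis all
disappear. Second, the decomposition is a special case of a formula for the
duality gap, which solves the dual problem of SS without Lagrangians or
second-order conditions. The use of a minimizing sequence is the classical
direct method, and we claim no novelty for it. Our contribution is the
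decomposition, after which that method requires no estimates.

Section \ref{sec:model} describes the model and the decomposition. Section
\ref{sec:mis} states the main result and compares the two proofs. Section
\ref{sec:dual} treats duality, and Section \ref{sec:concl} offers closing
remarks. Proofs are in the Appendix; the complete proof of the main result
is Appendix \ref{app:main}.

\section{Gaussian Transform Regression}\label{sec:model}

\subsection{Representations and objective}

Let $W(X)\in\R^{K}$ and $S(Y)\in\R^{J}$ be vectors of known functions. The
first entry of $W$ is $1$, the first two entries of $S(y)$ are $1$ and $y$,
and $S$ has a continuous derivative $s$ on $\R$. Put
\[
T(x,y)\equiv W(x)\otimes S(y),\qquad t(x,y)\equiv W(x)\otimes s(y),
\]
and abbreviate $T\equiv T(X,Y)$ and $t\equiv t(X,Y)$. The admissible
coefficients are
\[
\Theta\equiv\{b\in\R^{JK}:\Pr[b't>0]=1\}.
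\]
The vector $\iota\equiv(0,1,0,\ldots,0)'$ is admissible, because
$\iota'T=Y$ and $\iota't=1$.

Write $\Phi$ and $\phi$ for the standard Gaussian distribution and density
functions. Each $b\in\Theta$ determines a representation
$g_b(y,x)\equiv b'T(x,y)$ and three distributional regression functions
(DRFs), namely the conditional distribution, density and quantile functions
\[
F_b\equiv\Phi(g_b),\qquad f_b\equiv\phi(g_b)\,\partial_y g_b,\qquad
q_b(u,x)\equiv\{y\in\R:F_b(y,x)=u\}.
\]
When $Y$ has support $\R$ given $X$, the continuous function
$y\mapsto b't(X,y)$ is almost surely positive on a dense set. Then
$F_b(\cdot,X)$ is strictly increasing, and $q_b(\cdot,X)$ is its ordinary
inverse on its range. Our main result holds with or without this support
condition.

The population objective is the expected log-likelihood
\begin{equation}\label{eq:Q}
Q(b)\equiv E[\log f_b(Y,X)]
=E\Big[-\tfrac12\log(2\pi)-\tfrac12(b'T)^2+\log(b't)\Big],
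\quad b\in\Theta.
\end{equation}
We study it under a single assumption.

\begin{assumption}\label{ass}
$E[\|T\|^2]<\infty$, $E[\|t\|]<\infty$, and $\Sigma\equiv E[TT']$ is
nonsingular.
\end{assumption}

Assumption 2 of SS is the same, except that it asks for
$E[\|t\|^2]<\infty$.

\subsection{A decomposition}

Define the norm $\|b\|_\Sigma\equiv(b'\Sigma b)^{1/2}$, the vector
$a\equiv\Sigma^{-1}E[t]$, and the gap between the logarithm and its tangent
line at one,
\[
\rho(z)\equiv
\begin{cases}
z-1-\log z, & z>0,\\
+\infty, & z\le 0.
\end{cases}
\]
As a map from $\R$ to $[0,\infty]$, the function $\rho$ is convex and
continuous, including at zero, and $\rho(1)=0$. Completing the square in
\eqref{eq:Q} shows that $Q$ equals a constant minus
\begin{equation}\label{eq:G}
G(b)\equiv\tfrac12\|b-a\|_\Sigma^2+E[\rho(b't)].
\end{equation}
Unlike $Q$, the function $G$ is defined on all of $\R^{JK}$. It is infinite
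outside $\Theta$, so the monotonicity constraint can be dropped when $G$ is
minimized.

\subsection{Discussion}

The ingredients of \eqref{eq:G} are familiar. The vector $a$ minimizes
$E[(b'T)^2/2-b't]$, the score matching criterion of \citet{Cox} and
\citet{Hyv}, and it need not be admissible. The quantity $\rho(z)$ is the
Itakura--Saito divergence of $z$ from one. Thus GT regression balances
closeness to the score matching solution against a penalty on the Jacobian,
and the minimizer of $G$ is a proximal point in the sense of
\citet{Moreau}. These connections serve only as interpretation; no result
from these papers is used below.

\section{Optimal Representations under Misspecification}\label{sec:mis}

\subsection{Existence and uniqueness}

Both terms in \eqref{eq:G} are nonnegative and convex. The first is
strictly convex and grows without bound, and the second cannot jump upwards
in a limit. Hence $G$ has exactly one minimizer, which is admissible
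because $G$ is finite there.

\begin{thm}[SS, Theorem 2]\label{thm:main}
Under Assumption \ref{ass}:

(i) $Q$ has exactly one maximizer $b^*$ in $\Theta$. The value $Q(b^*)$ is
finite, and $Q$ is strictly concave on the convex set where it is finite.

(ii) The optimal representation $g_{b^*}$ and the optimal DRFs $F_{b^*}$,
$f_{b^*}$ and $q_{b^*}$ are unique. Moreover, if $b\in\Theta$ reproduces
any one of these four objects with probability one, then $b=b^*$.
\end{thm}

In (ii), $g_b$, $F_b$ and $f_b$ are compared at $(Y,X)$, and $q_b(\cdot,X)$
is compared as a function on $(0,1)$.

\begin{rem}
The proof of (i) is unchanged if $b$ is confined to a closed convex set
containing a point at which $G$ is finite, or if a real-valued nonnegative
convex penalty is added to $G$. This covers weak linear inequality
constraints on shape, and Lasso penalties.
\end{rem}

\subsection{KLIC optimality and correct specification}

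The interpretation of $b^*$ through the Kullback--Leibler Information
Criterion (KLIC) follows by standard arguments. Let $f_{Y|X}$ denote the
true conditional density.

\begin{cor}\label{cor}
Let Assumption \ref{ass} hold.

(i) If $E[|\log f_{Y|X}(Y|X)|]<\infty$, then $b^*$ is the only minimizer
over $\Theta$ of $E[\log\{f_{Y|X}(Y|X)/f_b(Y,X)\}]$.

(ii) If, given $X$, the outcome $Y$ has support $\R$ and density
$f_{b_0}(\cdot,X)$ for some $b_0\in\Theta$, then $b^*=b_0$.
\end{cor}

Part (i) is the optimality property in Theorem 3 of SS. Part (ii) is the
identification result in their Theorem 1.

\subsection{Comparison with alternative arguments}

The proof in SS works with $-Q$, whose integrand has no fixed sign. A
direct treatment of $-Q$, even a streamlined one, calls for two estimates:
a growth bound showing that the square dominates the logarithm, and an
integrable minorant that justifies Fatou's lemma. SS obtain the first from
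the Hessian and the second from boundedness of the level sets. In
\eqref{eq:G} both are replaced by the fact that $\rho\ge0$.

Avoiding derivatives also repairs a gap. Lemmas 1--3 in the Supplement of
SS assert that $Q$ is finite and twice differentiable throughout $\Theta$,
and this can fail under their assumptions. Take $W=1$, $Y\sim N(0,1)$,
$J=3$ and $S_3(y)=\int_0^y\exp(-1/r^2)\,dr$. All moments of $T$ and $t$ are
finite, and $\Sigma$ is nonsingular. The point $b=(0,0,1)'$ lies in
$\Theta$, yet
\[
E[\log(b't)]=-E[Y^{-2}]=-\infty.
\]
Theorem \ref{thm:main} covers such cases. The example also shows why strict
concavity can be asserted only where $Q$ is finite.

\begin{rem}
The maximizer need not be interior, so it cannot in general be found from
first-order conditions. Take $W=1$, $S(y)=(1,y,y^3)'$, and $Y$ Laplace with
mean zero and variance one, so that $E[Y^4]=6$. Then
$\Theta=\{b:b_2\ge0,\ b_3\ge0,\ b_2+b_3>0\}$ and
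$\Sigma(\iota-a)=E[TY-t]=(0,0,3)'$. Hence, for $b\in\Theta$,
\[
G(b)-G(\iota)=\tfrac12\|b-\iota\|_\Sigma^2+3b_3+E[\rho(b't)]\ge0.
\]
So $b^*=\iota$ lies on the topological boundary of $\Theta$, and the
expected score there is $(0,0,-3)'$. Interiority, which SS use to prove
asymptotic normality in their Theorem 4(iii), must therefore be assumed
separately.
\end{rem}

\section{Duality}\label{sec:dual}

Given data $\{(y_i,x_i)\}_{i=1}^n$, write $T_i\equiv T(x_i,y_i)$ and
$t_i\equiv t(x_i,y_i)$. Let $Q_n$ be \eqref{eq:Q} under the empirical
distribution, with domain $\Theta_n\equiv\{b:b't_i>0\text{ for all }i\}$.
After division by $n$, the dual problem of SS is to minimize
\[
D_n(u,v)\equiv-\tfrac12\log(2\pi)-1
+\frac1n\sum_{i=1}^n\Big\{\frac{u_i^2}{2}-\log(-v_i)\Big\}
\]
over $(u,v)\in\R^n\times(-\infty,0)^n$, subject to
\begin{equation}\label{eq:feas}
\sum_{i=1}^n\{T_iu_i+t_iv_i\}=0.
\end{equation}
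For $b\in\Theta_n$ and feasible $(u,v)$, the duality gap is
\begin{equation}\label{eq:gap}
D_n(u,v)-Q_n(b)=\frac1n\sum_{i=1}^n
\Big\{\tfrac12(b'T_i-u_i)^2+\rho(-v_i\,b't_i)\Big\}.
\end{equation}
The dual solution can be read off this formula.

\begin{thm}\label{thm:dual}
Suppose that $\sum_{i=1}^nT_iT_i'$ is nonsingular. Then $Q_n$ has exactly
one maximizer $\widehat b$ in $\Theta_n$, the dual problem has the unique
solution
\[
\widehat u_i=\widehat b'T_i,\qquad
\widehat v_i=-1/(\widehat b't_i),\qquad i\in\{1,\ldots,n\},
\]
and $D_n(\widehat u,\widehat v)=Q_n(\widehat b)$.
\end{thm}

Under Assumption \ref{ass} and random sampling, the hypothesis holds with
probability tending to one, by the law of large numbers. Theorem
\ref{thm:dual} is the duality result in Theorem 6 of SS, for the domain
$\Theta_n$ that they use in computation. We do not claim that
$\widehat b\in\Theta$.

Formula \eqref{eq:gap} also explains \eqref{eq:G}. With $a$ computed from
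the sample, the pair $u_i=a'T_i$, $v_i=-1$ is feasible, and the gap at this
pair is the sample version of $G$. Our proof is thus an explicit instance
of the principle that strict feasibility of a dual problem yields a
solution of the primal (\citet[Section 31]{Rock}).

\section{Conclusion}\label{sec:concl}

Existence and uniqueness of the optimal Gaussian transform rest on one
identity, which writes the loss as a squared distance plus a nonnegative
convex penalty. The identity applies equally to population and empirical
distributions, and it involves no smoothness of the objective. Inference
when the optimal transform lies on the boundary of the parameter space is a
natural next question.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection*{Part (i)}

\textit{Step 1. Completing the square.} For $b\in\Theta$ we have
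$\log(b't)=b't-1-\rho(b't)$, where $b't$ is integrable with mean
$b'\Sigma a$, and $\rho\ge0$. So $Q(b)$ is well defined in
$[-\infty,\infty)$, and
\[
Q(b)=-\tfrac12\log(2\pi)-\tfrac12b'\Sigma b+b'\Sigma a-1-E[\rho(b't)]
=c-G(b),
\]
with $c\equiv\tfrac12\|a\|_\Sigma^2-1-\tfrac12\log(2\pi)$. For
$b\notin\Theta$ we have $\rho(b't)=\infty$ with positive probability, so
$G(b)=\infty$. Since $\rho(\iota't)=0$, the infimum $m$ of $G$ over
$\R^{JK}$ is finite. The maximizers of $Q$ in $\Theta$ are therefore
exactly the minimizers of $G$ in $\R^{JK}$.

\textit{Step 2. Existence.} Let $G(b_k)\to m$. Because
$\tfrac12\|b_k-a\|_\Sigma^2\le G(b_k)$, the sequence is bounded, and after
passing to a subsequence it converges to some $b^*$. Because $\rho$ is
nonnegative and continuous, Fatou's lemma gives
$G(b^*)\le\lim_kG(b_k)=m$.

\textit{Step 3. Uniqueness.} The function $G$ is a strictly convex
quadratic plus a convex function. It is thus strictly convex on the convex
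set $\{G<\infty\}$, and it has at most one minimizer.

\subsubsection*{Part (ii)}

The four optimal objects are determined by $b^*$, so they are unique. Now
let $b\in\Theta$; the equalities between random objects below hold with
probability one. If $f_b(Y,X)=f_{b^*}(Y,X)$, then $Q(b)=Q(b^*)$, and
$b=b^*$ by (i). If $q_b(\cdot,X)=q_{b^*}(\cdot,X)$, then taking
$u=F_b(Y,X)$ gives $F_{b^*}(Y,X)=F_b(Y,X)$. This last equality implies
$g_b(Y,X)=g_{b^*}(Y,X)$, as $\Phi$ is injective. That in turn implies
$\|b-b^*\|_\Sigma^2=E[(b'T-b^{*\prime}T)^2]=0$, and so $b=b^*$.\qed

\subsection{Proof of Corollary \ref{cor}}

The criterion in (i) is a finite constant minus $Q(b)$, so Theorem
\ref{thm:main} applies. For (ii), put
$r\equiv f_{b^*}(Y,X)/f_{b_0}(Y,X)$, which is positive with probability
one. By the support condition, $f_{b^*}(\cdot,X)$ is the derivative of an
increasing function with values in $(0,1)$. Hence
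$E[r\mid X]\le\int_\R f_{b^*}(y,X)\,dy\le1$. From $\log r\le r-1$ we get
\[
\log f_{b_0}(Y,X)\ge\log f_{b^*}(Y,X)+1-r.
\]
The right side is integrable, with mean at least $Q(b^*)$. Thus
$Q(b_0)\ge Q(b^*)$, and $b_0=b^*$ by Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:dual}}

By definition,
\[
D_n(u,v)-Q_n(b)=\frac1n\sum_{i=1}^n
\Big\{\tfrac12u_i^2+\tfrac12(b'T_i)^2-1-\log(-v_i\,b't_i)\Big\}.
\]
Subtracting $n^{-1}\sum_{i}\{u_i\,b'T_i+v_i\,b't_i\}$, which is zero by
\eqref{eq:feas}, gives \eqref{eq:gap}.

The empirical distribution satisfies Assumption \ref{ass}, so Theorem
\ref{thm:main} provides the unique maximizer $\widehat b$. The set
$\Theta_n$ is open and $Q_n$ is a finite sum of smooth functions on it, so
the gradient of $Q_n$ vanishes at $\widehat b$:
\[
\sum_{i=1}^n\Big\{-T_i(\widehat b'T_i)+\frac{t_i}{\widehat b't_i}\Big\}=0.
\]
This says that $(\widehat u,\widehat v)$ satisfies \eqref{eq:feas}. Now set
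$b=\widehat b$ in \eqref{eq:gap}. Since $\rho$ is nonnegative and vanishes
only at one, $D_n(u,v)\ge Q_n(\widehat b)$ for every feasible $(u,v)$, with
equality if and only if $(u,v)=(\widehat u,\widehat v)$.\qed

\begin{thebibliography}{9}

\bibitem[Baptista et~al.(2020)]{BMZ}
Baptista, R., Y.~Marzouk, and O.~Zahm (2020).
On the representation and learning of monotone triangular transport maps.
arXiv:2009.10303.

\bibitem[Cox(1985)]{Cox}
Cox, D.~D. (1985).
A penalty method for nonparametric estimation of the logarithmic derivative
of a density function.
\emph{Annals of the Institute of Statistical Mathematics} 37, 271--288.

\bibitem[Hothorn et~al.(2018)]{HMB}
Hothorn, T., L.~M\"ost, and P.~B\"uhlmann (2018).
Most likely transformations.
\emph{Scandinavian Journal of Statistics} 45, 110--134.

\bibitem[Hyv\"arinen(2005)]{Hyv}
Hyv\"arinen, A. (2005).
Estimation of non-normalized statistical models by score matching.
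\emph{Journal of Machine Learning Research} 6, 695--709.

\bibitem[Moreau(1965)]{Moreau}
Moreau, J.-J. (1965).
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93, 273--299.

\bibitem[Reverbel and Segers(2026)]{RS}
Reverbel, M., and J.~Segers (2026).
Unrestricted conditional maximum likelihood estimation for a Fr\'echet
regression model. arXiv:2609.14607.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970).
\emph{Convex Analysis}. Princeton University Press.

\bibitem[Spady and Stouli(2025)]{SS}
Spady, R.~H., and S.~Stouli (2025).
Gaussian transforms modeling and the estimation of distributional
regression functions.
\emph{Econometrica} 93, 1885--1913. arXiv:2011.06416.

\bibitem[White(1982)]{White}
White, H. (1982).
Maximum likelihood estimation of misspecified models.
\emph{Econometrica} 50, 1--25.

\end{thebibliography}

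\end{document}
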